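\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Ome}{\Omega}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On Lower Bounds for Schwarz Methods for Indefinite Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove worst-case lower bounds for domain decomposition methods for
indefinite elliptic Dirichlet problems with variable coefficients. They hold
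for arbitrary local solvers, coarse spaces and Krylov accelerations. Two
processors, each knowing the coefficient on part of the domain, exchange $S$
bits in $r\le k^{1/3}$ rounds, where $k$ is the wave number. For the Helmholtz
equation on a disc cut into halves, and along a sequence $k\to\infty$, one
percent accuracy requires $S\gtrsim k^2/(r^5\log k)$, even for coefficients
within $k^{-3/2}$ of a fixed positive analytic function. For sign-changing
coefficients of size $O(k^2)$ on a cube in dimension $d=2,3$, with inf-sup
constants and tolerances polynomially small in $k$, we obtain
$S\gtrsim k^d/(r^5\log^{d+1}k)$ even with generous overlap. This bound is sharp
up to logarithms for polylogarithmic $r$. It holds for the differential
equation and for conforming and discontinuous Galerkin schemes on uniform
meshes with $kh\le(\log k)^{-8}$. It has an analogue for convection-diffusion
equations with convection $O(k)$ and reaction of modulus at most one. In two
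dimensions we also show that an $O(N^\theta)$ solver for the polynomially
stable Galerkin systems with $N$ unknowns yields an $n^{2\theta+o(1)}$ solver
for polynomially conditioned dense systems of order $n$.
\end{abstract}

\begin{keywords}
Schwarz methods, indefinite problems, inf-sup condition, Helmholtz equation,
discontinuous Galerkin methods, communication complexity.
\end{keywords}

\begin{AMS}
65N55, 65F10, 68Q17
\end{AMS}

\section{Introduction}\label{sec-1}
A Schwarz method solves a boundary value problem by working on subdomains
which exchange small amounts of data. For symmetric and positive definite
(SPD) problems a mature theory explains why a few exchanges of interface
values and coarse unknowns are enough \cite{TW05}. The work on a subdomain
then grows with its volume, and its communication grows only with its surface.

Much effort has gone into extending this theory beyond the SPD case. Cai and
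Widlund \cite{CW92} treated indefinite problems on a sufficiently fine coarse
mesh. Recent spectral coarse spaces \cite{BDGMS,CDFGL} likewise grow with the
indefiniteness. Feng and Lorton \cite{FL13} proposed a framework in which the
global problem is only required to be continuous and weakly coercive, and they
applied it to discontinuous Galerkin (DG) discretizations of
convection-diffusion problems. Their estimates are expressed through structure
constants of the decomposition. This leaves a basic question open. Can the
decomposition and the local solvers always be chosen so that a general
indefinite problem is solved as economically as an SPD problem?

The goal of this paper is to show that they cannot. We impose no form on the
method, and count only the rounds of communication and the bits that pass
between two parts of the domain, including the setup phase. We prove that a
method with a polylogarithmic number of rounds must in the worst case transmit
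$k^d$ bits, up to logarithms, where $k$ is the wave number. This is the volume
of the domain measured in wavelengths. Theorem \ref{thm-helm} gives this for a
planar Helmholtz problem without overlap, at one percent accuracy and under a
mild stability bound. Theorem \ref{thm-cube} allows overlap, three dimensions,
and the DG scheme of \cite{FL13} on uniform meshes. It uses sign-changing
coefficients, and its inf-sup constants and tolerances are polynomially small.
Theorem \ref{thm-conv} transfers this bound to convection-diffusion equations.
These results are unconditional. Theorem \ref{thm-time} is a reduction: a
nearly linear solver for all polynomially stable planar problems of the kind in
Theorem \ref{thm-cube} would solve polynomially conditioned dense systems in
nearly quadratic time.

Earlier obstructions for the Helmholtz equation concern particular iterations
\cite{EG12} or the separation rank of the Green's function \cite{EZ18}. A large
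rank does not force communication, since a known operator of full rank need
not be transmitted. Kyng and Zhang \cite{KZ17} reduced general sparse systems
to several structured classes, and Augenstein \cite{Aug26} recently realized
sparse systems in Maxwell problems. For dense systems, quadratic communication
bounds are known for exact computation \cite{Abe80,LT93,VWW20}, and quadratic
memory bounds for approximation in one pass \cite{DKS19}. Bounds on the number
of iterations are known when the permitted operations are restricted
\cite{AS15,DEM26}. We need a bound for approximate solutions, many rounds and
unrestricted messages, and we know of no earlier such bound for an elliptic
equation.

The main idea is that the coefficient of an indefinite operator can store a
dense matrix on each side of an interface. That waves can realize arbitrary
matrices is familiar in optics \cite{RZBB94}, and the use of degenerate
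eigenspaces for this purpose goes back to Colin de Verdi\`ere \cite{CdV88}.
Our second construction is a tight binding limit (cf.\ \cite{HS84}), carried
out for the discrete schemes as well. The communication argument follows the
pointer chasing scheme of Nisan and Wigderson \cite{NW93}, with an entropy
inequality for matrix-vector products in place of the estimate for pointers.

Section \ref{sec-2} describes the problems and the admissible algorithms.
Section \ref{sec-3} proves a lower bound for dense systems. It is applied to
the Helmholtz equation in Section \ref{sec-4}, and to Galerkin schemes and
convection-diffusion problems in Section \ref{sec-5}.

\section{Setting and statement of problems}\label{sec-2}

\subsection{Variational and discrete problems}\label{sec-2.1}
We consider the real problem
\begin{align}\label{pde}
-\Delta u+\bb\cdot\nabla u+cu=f\quad\mbox{in }\Ome,\qquad
u=0\quad\mbox{on }\partial\Ome .
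\end{align}
Except in Section \ref{sec-5.5}, $\bb=0$. We write $\|\cdot\|$ for $L^2$ norms
and the induced operator norms, and $|\cdot|$ for Euclidean and Frobenius
norms. The parameters $n$ and $k$ below are always sufficiently large, and
constants $C$ do not depend on them, on the mesh, or on the number of rounds.

For the discrete problems let $\Ome=(0,1)^d$, $d\in\{2,3\}$, and let $k$ be an
integer. Divide $\Ome$ into $k^d$ equal cubes, called {\em cells}. Divide these
into cubes of side $h$, and each of those into $d!$ simplices along the
diagonal $(1,\dots,1)$. Let $V$ consist of the piecewise polynomials of a fixed
degree $p\ge1$, and put
\begin{align*}
a_0(v,w)&=\sum_K\int_K\nabla v\cdot\nabla w
-\sum_e\int_e\Bigl(\{\nabla v\}\cdot[w]+\vartheta\{\nabla w\}\cdot[v]
-\frac{\alpha}{h}[v]\cdot[w]\Bigr),\\
\|v\|_V^2&=k^2\|v\|^2+\sum_K\|\nabla v\|_{L^2(K)}^2
+h^{-1}\sum_e\|[v]\|_{L^2(e)}^2 .
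\end{align*}
Here $e$ runs over all faces, $\vartheta\in\{-1,0,1\}$, and the fixed penalty
$\alpha$ is large enough for the usual coercivity of $a_0$ \cite{Riv08}. The
choice $\vartheta=0$ is the scheme in \cite{FL13}. We also allow the conforming
subspace $V\cap H^1_0(\Ome)$, and the continuous problem $V=H_0^1(\Ome)$, for
which we write $h=0$. In these two cases the face terms are absent. In all
cases we assume
\begin{align}\label{res}
kh\le(\log k)^{-8},
\end{align}
and $u\in V$ solves $a(u,w):=a_0(u,w)+(cu,w)=(f,w)$ for all $w\in V$.

Let $\gamma_a$ be the inf-sup constant of $a$ in $\|\cdot\|_V$. We denote by
$\cC(k,s)$ the set of cellwise constant $c$ with $|c|\le C_0k^2$ and
$\gamma_a\ge k^{-s}$. The constant $C_0$ depends only on $d$ and is fixed in
Section \ref{sec-5.3}. These problems satisfy the main assumptions of
\cite{FL13}, with a continuity constant $C_a\le C$.

\subsection{Admissible algorithms}\label{sec-2.2}
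Let $\Ome_1,\Ome_2$ partition $\Ome$, and let $\Ome_i\subset\Ome_i'\subset\Ome$.

\begin{definition}\label{def-alg}
An $(r,S)$-algorithm runs on two processors. Processor $i$ knows
$c|_{\Ome_i'}$. Both know $f$, $\bb$, the scheme, and a common random seed. In
each of $r$ rounds, each processor sends a self-delimiting bit string which is
an arbitrary measurable function of what it knows. At most $S$ bits are sent
in total. Processor $i$ then outputs $\tilde u|_{\Ome_i}$. The algorithm has
accuracy $\epsilon$ on a class of coefficients if, for each $c$ in the class
and each $f\in L^2(\Ome)$, we have $\|\tilde u-u\|\le\epsilon\|u\|$ with
probability at least $2/3$.
\end{definition}

\begin{remark}\rm
(a) Local computation is free, so exact local solves and local eigenproblems
are allowed. A method with many subdomains is covered by dividing them between
the two processors. Transmitted numbers are charged their word length.

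(b) For a fixed seed there are at most $2^S$ transcripts. On inputs outside
the class we stop the algorithm when its budget is exhausted.
\end{remark}

The following form of block elimination will be used three times.

\begin{lemma}\label{lem-block}
Let $\cM=(M_{ij})_{i,j=1}^2$ and $P,\rho\ge1$. Suppose that $\|M_0^{-1}\|\le P$,
$\eps P\le1/4$, and
\[
\|M_{11}-M_0\|\le\eps,\qquad \|M_{12}\|,\|M_{21}\|\le\rho,\qquad
\|M_{22}^{-1}\|\le\eps/\rho^2 .
\]
Then $\cM$ is invertible and $\|\cM^{-1}-M_0^{-1}\oplus0\|\le C\eps P^2$.
\end{lemma}

\begin{proof}
The Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is within $2\eps$ of
$M_0$. Its inverse thus has norm at most $2P$ and is within $4\eps P^2$ of
$M_0^{-1}$. The other three blocks of $\cM^{-1}$ have norm at most $2\eps P$.
\end{proof}

\section{An abstract lower bound for split linear systems}\label{sec-3}
In this section the problem is $(A_1+A_2)\bx=\bg$ in $\bR^n$, and processor $i$
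knows $A_i$.

\subsection{Chain systems}
Let $1\le r\le n^{2/5}$, $T=2r$ and $m=\lfloor n/(2T)\rfloor$, so that
$m/T\ge n^{1/5}/C$. Let $G_1,\dots,G_T$ be $m\times m$ matrices with independent
$N(0,1/m)$ entries, and let $G_t=I$ for $T<t<2T$. The {\em chain system}
$A\bx=\bg$ is
\[
\bx_0=(1,0,\dots,0)^T,\qquad \bx_t-G_t\bx_{t-1}=0\quad(1\le t<2T),
\]
with the remaining $n-2Tm$ unknowns set to zero. Thus $\bg$ is a fixed unit
vector. We let $A_2$ consist of the blocks $-G_t$ with $t\le T$ even, and put
$A_1=A-A_2$.

\begin{lemma}\label{lem-chain}
{\rm(i)} With probability at least $1-n^{-2}$, we have $\|A_1\|,\|A_2\|\le4$ and
$\|A^{-1}\|\le Cr^{3/2}$.

{\rm(ii)} Both $|\bx_T|$ and $|\bx|/(2\sqrt r)$ tend to one in probability,
uniformly in $r$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a product of consecutive $G_t$ and let $q=\lfloor m/T\rfloor$. For a
unit vector $v$, $|\Pi v|^2$ is distributed as a product of at most $T$
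independent $\chi^2_m/m$ variables. Hence
$\E|\Pi v|^{2q}\le e^{Tq^2/m}\le e^q$. If $v$ is uniform on the sphere, then
$\E v_1^{2q}=\prod_{i<q}\frac{1+2i}{m+2i}\ge(q/3em)^q$. Projecting $v$ on the top
right singular vector of $\Pi$ gives $\E\|\Pi\|^{2q}\le(CT)^q$. So
$\|\Pi\|\le C\sqrt T$ except with probability $e^{-q}$. The nonzero blocks of
$A^{-1}$ are identities or such products. Also $\|G_t\|\le3$ except with
probability $e^{-m/2}$. A union bound gives (i). Finally, $|\bx_t|^2$ has mean
one and variance at most $(1+2/m)^T-1=o(1)$, which gives (ii).
\end{proof}

\subsection{An entropy estimate}
We use differential entropy $\sh$, mutual information $I(\cdot\,;\cdot)$ and
their standard properties \cite{CT06}. We write $\sD$ for relative entropy with
respect to the standard Gaussian measure or, for unit vectors, the uniform
measure. If $\E_0$ is the expectation under the reference measure, then
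\begin{align}\label{DV}
\E\varphi(\xi)\le\sD(\xi)+\log\E_0e^{\varphi}.
\end{align}

\begin{lemma}\label{lem-ent}
Let $\Gamma$ be a random $m\times m$ matrix and $\xi$ an independent random unit
vector, with $\sigma=\sD(\Gamma)$ and $\sD(\xi)$ finite. For even $J$ with
$2\le J<m/2$,
\[
\frac m2\log(2\pi e)-\sh(\Gamma\xi\,|\,\xi)\le
\frac{m}{m-2J}\Bigl(\sD(\xi)+\frac J2\log m\Bigr)
+\frac\sigma J+\sqrt{\frac{\sigma m}{J}} .
\]
\end{lemma}

\begin{proof}
Let the columns of $X$ be independent copies $\xi_1,\dots,\xi_J$ of $\xi$,
independent of $\Gamma$. Write $X=QU$, where $Q$ has orthonormal columns, $U$ is
triangular, and $U_{ii}$ is the distance from $\xi_i$ to the span of its
predecessors. For fixed $X$,
\begin{align}\label{subadd}
\sum_{i=1}^J\sh(\Gamma\xi_i)\ge\sh(\Gamma X)
=\sh(\Gamma Q)+m\sum_{i=1}^J\log U_{ii}.
\end{align}

Put $Y=\Gamma Q$, $M=mJ$ and $v=\E|Y|^2/M$. Data processing gives
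$\sD(Y)\le\sigma$, and
\[
\sh(Y)=\tfrac M2\log(2\pi e)-\sD(Y)-\tfrac M2(1-v).
\]
Since $\sh(Y)\le\frac M2\log(2\pi ev)$, we have
$\sD(Y)\ge\frac M2(v-1-\log v)\ge\frac M4(1-v)_+^2$. Therefore
\begin{align}\label{hY}
\sh(\Gamma Q)\ge\tfrac{mJ}2\log(2\pi e)-\sigma-\sqrt{\sigma mJ}.
\end{align}

Next, $U_{ii}\ge|\Pi\xi_i|$ for an orthogonal projection $\Pi$ of rank $m-J$ that
depends only on $\xi_1,\dots,\xi_{i-1}$. Under the uniform measure $|\Pi\xi|^2$
has the beta distribution with parameters $(m-J)/2$ and $J/2$, so
\[
\E_0|\Pi\xi|^{-(m-2J)}=\prod_{i=0}^{J/2-1}\frac{m-J+2i}{J+2i}\le m^{J/2}.
\]
By \eqref{DV}, $-(m-2J)\E\log U_{ii}\le\sD(\xi)+\frac J2\log m$. We insert this
and \eqref{hY} into the expectation of \eqref{subadd} and divide by $J$.
\end{proof}

The factor in front of $\sD(\xi)$ can be made close to one. This allows us to
iterate the estimate over many rounds.

\subsection{The communication bound}

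\begin{theorem}\label{thm-abs}
Let $1\le r\le n^{2/5}$ and let $\nu\ge1$ independent chain systems be given.
Suppose that, after $r$ rounds and at most $S$ bits, processor $1$ outputs
vectors such that, for each $j\le\nu$,
$|\tilde\bx^{(j)}-\bx^{(j)}|\le\sqrt r/10$ with probability at least $1/2$. Then
\[
S\ge\frac{\nu n^2}{Cr^5\log n}.
\]
\end{theorem}

\begin{proof}
Arrange the messages as an alternating sequence $\pi_1,\dots,\pi_T$ that starts
with processor 2. Then $\pi_t$ is sent by the processor that does not own
$G_t$. Let $Z_t$ consist of the seed, of $\pi_1,\dots,\pi_t$, and of
$\bx_0,\dots,\bx_{t-1}$ for all $\nu$ systems. We obtain $Z_{t+1}$ from $Z_t$ by
adding $\pi_{t+1}$ and the vectors $\bx_t$. These are functions of $Z_t$ and of
the input of the owner of $G_t$. By induction the two inputs are independent
given $Z_t$. Moreover, $G_{t+1}$ has the same law given $Z_{t+1}$ as given $Z_t$.

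Put $\xi_t^{(j)}=\bx_t^{(j)}/|\bx_t^{(j)}|$, which is uniformly distributed for
$t\ge1$, and
\[
\Delta_t=\frac1\nu\sum_j I\bigl(\xi_t^{(j)};Z_t\bigr).
\]
Then $\Delta_1=0$. For $t<T$ the matrices $G_{t+1}^{(j)}$ are independent of each
other, of the seed, and of the vectors in $Z_t$. Hence
$\sum_jI(G^{(j)}_{t+1};Z_t)\le S$.

Fix $j$ and let $\Gamma=\sqrt m\,G_{t+1}^{(j)}$. The vector $\Gamma\xi_t^{(j)}$ is
standard Gaussian and has direction $\xi_{t+1}^{(j)}$. Thus
\[
I\bigl(\xi^{(j)}_{t+1};Z_{t+1}\bigr)\le I\bigl(\Gamma\xi^{(j)}_t;Z_{t+1}\bigr)
=\tfrac m2\log(2\pi e)-\sh\bigl(\Gamma\xi^{(j)}_t\,|\,Z_t,\xi^{(j)}_t\bigr).
\]
Given $Z_t$, the matrix $\Gamma$ and the vector $\xi_t^{(j)}$ are independent, so
Lemma \ref{lem-ent} applies. Averaging over $Z_t$ and $j$ and using Jensen's
inequality, we get
\[
\Delta_{t+1}\le\frac m{m-2J}\Bigl(\Delta_t+\frac J2\log m\Bigr)
+\frac{S}{\nu J}+\sqrt{\frac{Sm}{\nu J}} .
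\]
Choose $J=2\lfloor m/(100T\log m)\rfloor$ and suppose that
$S\le\nu mJ/(100T)^2$. Then each of $\frac J2\log m$ and the last two terms is
at most $m/(100T)$. Since $(1-2J/m)^{-T}\le2$, we find $\Delta_T\le0.06\,m$.
Fix $j$ with $I(\xi_T^{(j)};Z_T)\le0.06\,m$.

The solution contains $T$ copies of $\bx_T^{(j)}$. Processor 1 averages its
approximations of them and normalizes the result. By Lemma
\ref{lem-chain}(ii), it obtains a unit vector within $0.4$ of $\xi_T^{(j)}$ with
probability at least $1/3$. Given $Z_T$, this vector is independent of
$\xi_T^{(j)}$, because processor 2 owns $G_T$. A spherical cap of chordal radius
$0.4$ has measure at most $0.4^{m-1}$. We apply \eqref{DV} with $\varphi$ equal
to $(m-1)\log2.5$ on the cap and zero elsewhere. This yields
\[
\tfrac13(m-1)\log2.5\le0.06\,m+\log2,
\]
which is false for large $m$. Hence $S>\nu mJ/(100T)^2$. The proof is complete.
\end{proof}

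\section{Application to the Helmholtz equation}\label{sec-4}
Let $\Ome$ be the unit disc, and let $\Ome_i=\Ome_i'$ be its left and right
halves. We take $c=-k^2\varrho$ with $\varrho$ close to Maxwell's fish-eye
profile
\[
\varrho_0(x)=4(1+|x|^2)^{-2}\in[1,4],
\]
and $k^2=\ell(\ell+1)$ with $\ell=2n$. Stereographic projection identifies
$(\Ome,\varrho_0\,dx)$ with a hemisphere $\bS_-$ of the unit sphere $\bS$, and
$\varrho_0^{-1}\Delta$ with $\Delta_{\bS}$. Let $H_i\subset\bS_-$ correspond to
$\Ome_i$. The Dirichlet eigenspace $E$ of $-\Delta_\bS$ for the eigenvalue $k^2$
consists of the spherical harmonics of degree $\ell$ that are odd across the
equator. It has dimension $\ell$, and all other eigenvalues are at distance at
least $2\ell$. Fix an orthonormal basis $Y_1,\dots,Y_\ell$ of $E$.

The next lemma makes quantitative the linear independence of products of
spherical harmonics (cf.\ \cite{CdV88}).

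\begin{lemma}\label{lem-sph}
There is a linear map $M\mapsto W[M]$ from symmetric $\ell\times\ell$ matrices to
spherical polynomials of degree at most $2\ell$ such that
\[
\int_{H_i}W[M]\,Y_aY_b=M_{ab}\quad(i=1,2),\qquad
\|W[M]\|_{L^\infty}\le C\ell\,|M| .
\]
If ${\rm tr}\,M=0$, $\|M\|\le4$ and $O$ is uniform on $SO(\ell)$, then
$\|W[OMO^T]\|_{L^\infty}\le C\sqrt{\ell\log\ell}$ with probability at least
$1-1/\ell$.
\end{lemma}

\begin{proof}
First let $(Y_a)$ be an orthonormal basis of all $2\ell+1$ harmonics of degree
$\ell$ on $\bS$, and put $\Phi M=\sum M_{ab}Y_aY_b$ for symmetric $M$. The kernel
of $\Phi\Phi^*$ is $(\frac{2\ell+1}{4\pi})^2P_\ell(x\cdot y)^2$, where $P_\ell$ is
the Legendre polynomial. With $\beta_i=4^{-i}\binom{2i}{i}$, Adams' formula
\cite{Ada78} reads
\[
\frac12\int_{-1}^1P_\ell^2P_{2j}
=\frac{\beta_j^2\,\beta_{\ell-j}}{(2\ell+2j+1)\,\beta_{\ell+j}},
\qquad0\le j\le\ell .
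\]
The $\beta_i$ decrease and $\beta_\ell^2\ge1/(4\ell)$. By the Funk--Hecke formula,
$\Phi\Phi^*$ therefore has an eigenvalue of at least $1/(16\pi)$ on the harmonics
of each degree $2j\le2\ell$. These spaces have total dimension
$(\ell+1)(2\ell+1)$, which is the dimension of the domain of $\Phi$. Hence
$\|\Phi M\|\ge|M|/C$.

Now return to the basis of $E$. Products of its elements are invariant under
the antipodal map and the equatorial reflection. The four images of $H_i$
under the resulting group tile $\bS$. So $\Phi$ is also bounded below as a map
into $L^2(H_i)$, and $\Phi^*\Phi$ is the same for $i=1,2$. Put
$W[M]=\Phi(\Phi^*\Phi)^{-1}M$. Its $L^2(\bS)$ norm is at most $C|M|$. The addition
theorem gives $\|W\|_{L^\infty}\le C\ell\|W\|$ for polynomials of degree $2\ell$.

For fixed $x$, the function $O\mapsto W[OMO^T](x)$ has mean zero and Lipschitz
constant $C\ell$ in the Frobenius norm. By concentration of measure on
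$SO(\ell)$ \cite[Chapter 5]{Mec19}, its modulus exceeds $\lambda$ with
probability at most $2e^{-\lambda^2/(C\ell)}$. By Bernstein's inequality, the
maximum over a suitable net of $C\ell^2$ points controls the supremum. A union
bound completes the proof.
\end{proof}

Combining this lemma with Theorem \ref{thm-abs} gives our first main theorem.

\begin{theorem}\label{thm-helm}
Let $k^2=\ell(\ell+1)$ with $\ell$ even and large, and let $1\le r\le k^{1/3}$.
Consider all $\varrho$ with $\|\varrho-\varrho_0\|_{L^\infty}\le k^{-3/2}$ for which
the Dirichlet problem $-\Delta u-k^2\varrho u=f$ on the disc is uniquely solvable
with $\|u\|\le r^5(\log k)^3\|f\|$ for all $f$. Every $(r,S)$-algorithm for the two
half discs with accuracy $1/100$ on this class satisfies
\[
S\ge\frac{k^2}{Cr^5\log k}.
\]
\end{theorem}

\begin{proof}
Let the processors hold a chain system of order $n=\ell/2$, and let them draw
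$O\in SO(\ell)$ from the seed. Put
\[
M_i=O\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix}O^T,\qquad
W=W[M_i]\ \mbox{ on }H_i,\qquad \kappa=\frac1{r^3\log^2k}.
\]
Identify $E$ with $\bR^\ell$. Choose $\varrho=\varrho_0(1-\kappa k^{-2}W)$ and
$f=\varrho_0F$ with $F=O(\bg,0)\in E$. Processor $i$ knows $\varrho$ on $\Ome_i$.
On $\bS_-$ the equation becomes
\[
\bigl[\kappa^{-1}(-\Delta_\bS-k^2)+W\bigr](\kappa u)=F .
\]
With probability $1-o(1)$ the bounds of Lemma \ref{lem-chain} hold and
$\|W\|_{L^\infty}\le\rho:=C\sqrt{\ell\log\ell}$. We split the operator in brackets
along $E\oplus E^\perp$. Its first diagonal block is $M_1+M_2$, its off-diagonal
blocks have norm at most $\rho$, and its last block has an inverse of norm at
most $\kappa/\ell$. Lemma \ref{lem-block}, with $P=Cr^{3/2}$ and
$\eps=C\kappa\log\ell$, gives
\[
\|\kappa u-O(0,\bx)\|_{L^2(\bS_-)}\le C/\log k .
\]
It also bounds the solution operator by $CP/\kappa\le r^5\log^3k$. Since
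$4\kappa k^{-2}\rho\le k^{-3/2}$, the coefficient belongs to the class.

Processor 1 computes $(2\kappa\int_{H_1}\tilde uY_a)_a$, applies $O^T$, and calls
the last $n$ entries $\tilde\bx$. The functions $\sqrt2\,Y_a$ are orthonormal on
$H_1$, and $1\le\varrho_0\le4$. So whenever the algorithm succeeds,
\[
|\tilde\bx-\bx|\le\tfrac{2\sqrt2}{100}|\bx|+o(1).
\]
By Lemma \ref{lem-chain}(ii), the error is at most $\sqrt r/10$ with probability
at least $2/3-o(1)$. Theorem \ref{thm-abs} with $\nu=1$ now applies.
\end{proof}

\begin{remark}\rm
Here $c<0$ throughout $\Ome$, which is the indefinite case in the sense of
\cite{FL13}. By Weyl's law the mean spacing of planar Dirichlet eigenvalues is
of order one. For polylogarithmic $r$, the distance from $k^2$ to the spectrum
of the hard problems is therefore within a logarithmic power of this spacing.
\end{remark}

\section{Application to DG discretizations and convection-diffusion
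problems}\label{sec-5}
We return to the setting of Section \ref{sec-2.1}, with
\begin{align}\label{split}
\Ome_1=\{x_1<\tfrac12\},\quad\Ome_2=\{x_1>\tfrac12\},\quad
\Ome_1'=\{x_1<\tfrac23\},\quad\Ome_2'=\{x_1>\tfrac13\}.
\end{align}
Fix $s\ge1$ and put
\[
P=k^{s+4},\qquad R=\lceil10\log P\rceil,\qquad
10\le n\le\frac{k}{100R},\qquad\nu=n^{d-2}.
\]
The data to be encoded satisfy the following assumption.

\begin{itemize}
\item[(DA)] We are given $\nu$ systems $(A_1^{(j)}+A_2^{(j)})\bx^{(j)}=\bg^{(j)}$ of
order $n$. The entries of $A_i^{(j)}$ have modulus at most $1/2$, and
$\|(A_1^{(j)}+A_2^{(j)})^{-1}\|\le k^s$.
\end{itemize}
We write $\bx$ and $\bg$ for the concatenated vectors.

\subsection{A lattice problem}\label{sec-5.1}
Let $\cZ\subset\bZ^d$ be a cube with between $50n$ and $k$ sites per side, and let
${\rm Adj}$ be its adjacency matrix. A {\em layer} is a set
$\{z_1={\rm const}\}$.

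\begin{lemma}\label{lem-lat}
Under {\rm(DA)} there is a matrix $H={\rm Adj}+{\rm diag}(\delta_z)$ with
$|\delta_z|\le P^4$ and $\|H^{-1}\|\le2P$ that has the following properties.

{\rm(i)} Each $\delta_z$ is computed from the data in $O(1)$ operations. The
$A_1^{(j)}$ enter only in the first $20n$ layers, and the $A_2^{(j)}$ only in the
last $20n$ layers.

{\rm(ii)} If $\bg$ is placed on certain fixed sites and extended by zero, then
$|H^{-1}\bg-\by|\le CP^{-2}|\bg|$. Here $|\by|\le Ck^{3/2}|\bx|$, and $\by$ equals
$\bx$ on certain fixed sites in the first $20n$ layers.
\end{lemma}

\begin{proof}
We first treat one system in the plane.

{\em Step 1: a program.} Consider $2n$ registers in a row. The even and the odd
registers are updated in alternate steps. An update replaces a register by a
linear combination of itself and its neighbors. If adjacent registers $(U,U')$
hold $(x,\sigma)$, then the three steps
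\[
U\leftarrow U+U',\qquad U'\leftarrow U-U',\qquad U\leftarrow U+(a-1)U'
\]
leave $(\sigma+ax,\,x)$ in them. Start from
$(x_1,\dots,x_n,\sigma_1,\dots,\sigma_n)$ with all $\sigma_i=0$. In stage
$l=1,\dots,2n-1$, apply these steps with $a=(A_1)_{ij}$ to every pair
$(x_j,\sigma_i)$ with $n-j+i=l$. This pair then occupies the registers $i+j-1$
and $i+j$. So the pairs in one stage are disjoint, and the parities alternate
as required. After $6n-3$ steps the two blocks have changed places and
$\sigma=A_1\bx$. We let the registers idle for as long as we wish, and then move
the blocks back by the mirror image of this procedure, using $A_2$. At the end
$\sigma=(A_1+A_2)\bx$. We also put two idle steps at each end.

{\em Step 2: a matrix on the grid.} Represent the successive values of register
$j$ by the black nodes $(t,j)$ of a checkerboard. Attach the equation for the
update from $(t-1,j)$ to $(t+1,j)$ to the white node $(t,j)$. It involves only
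the four neighbors of that node. For $j>n$, add a white node at each end of the
row, carrying the equations $\sigma_{j-n}=0$ and $\sigma_{j-n}=g_{j-n}$. The
initial values $x_1,\dots,x_n$ are left free. We obtain a square matrix $B$ of
order at most $k^2$, whose nonzero entries have modulus in $[\frac12,\frac32]$.
The solution of this system is the run of the program on
$\bx=(A_1+A_2)^{-1}\bg$. All values in a run are at most $C\sqrt n\,|\bx|$ in
modulus.

For fixed initial $\bx$, a unit source in one update or initial equation changes
one $x_j$ and one $\sigma_i$ by $O(1)$. It thus changes every later value by
$O(1)$. The terminal equations are restored by a change of $\bx$ of norm at most
$C\sqrt n\,k^s$. Hence the entries of $B^{-1}$ are $O(k^{s+1})$, and
$\|B^{-1}\|\le Ck^{s+3}$. The matrix
$\widehat B=\bigl(\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\bigr)$ is a
weighted adjacency matrix on the grid. Call its weights $w_e$.

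{\em Step 3: unit weights.} Double all coordinates. At the midpoint of each edge
with $w_e\ne0$ put $\delta=-1/w_e$. At each node $v$ put
$\delta=-\sum_{e\ni v}w_e$. No two nodes and no two midpoints are adjacent. Let
$H_0$ be ${\rm Adj}+{\rm diag}(\delta)$ on these sites. Eliminating the midpoints
from $H_0$ gives exactly $\widehat B$. So $\|H_0^{-1}\|\le P$, and
$\by=H_0^{-1}\bg$ is as in (ii). We choose the idle time so that the construction
spans $\cZ$ in the direction $z_1$, up to $O(1)$ layers. This gives (i). If $d=3$,
we put the $\nu$ systems in alternate planes $z_3={\rm const}$.

On all unused sites we put $\delta_z=P^4$. Lemma \ref{lem-block}, with $\rho=2d$
and $\eps=CP^{-4}$, gives $\|H^{-1}-H_0^{-1}\oplus0\|\le CP^{-2}$. The proof is
complete.
\end{proof}

\subsection{Resolvent estimates}\label{sec-5.2}
We now dilate by $k$. The domain becomes $Q=(0,k)^d$, cells have side one, and
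$\|\cdot\|_V$ becomes the broken $H^1$ norm $\|\cdot\|_1$. By \eqref{res}, the mesh
size $\eta=kh$ is at most $R^{-7}$. Let $\cG^\lambda$ be the solution operator of
$a_0+\lambda(\cdot,\cdot)$ on the periodically extended mesh of $\bR^d$, and let
$\cG_0^\lambda=(-\Delta+\lambda)^{-1}$. We omit $\lambda$ when it equals one. The
solution operator on $Q$ with $\lambda=1$ is denoted by $\cG_Q$. For bounded
Lipschitz $\phi$ put $\|\cG\|_\phi=\|e^\phi\cG e^{-\phi}\|$. The next lemma uses the
exponential weights of Combes and Thomas \cite{CT73}.

\begin{lemma}\label{lem-res}
{\rm(i)} If $|\nabla\phi|\le1-1/R$, then $\|\cG_0\|_\phi\le R$ and
$\|\cG-\cG_0\|_\phi\le CR^{-3/2}$.

{\rm(ii)} There is $L\le CR$ such that, with $Q'=[L,k-L]^d$, every $f$ supported
in $Q'$ satisfies $\|(\cG-\cG_Q)f\|_{L^2(Q')}\le Ce^{-2R}\|f\|$.
\end{lemma}

\begin{proof}
Let $I_\eta$ be elementwise Lagrange interpolation, with $I_0$ the identity. Put
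$D_\phi v=I_\eta(e^\phi v)$, so that $D_{-\phi}=D_\phi^{-1}$. If
$|\nabla\phi|\le\omega\le2$, then
\begin{align*}
|a_0(D_{-\phi}v,D_\phi v)-a_0(v,v)|&\le C\omega\|v\|_1\|v\|,\\
|(D_{-\phi}v,D_\phi v)-(v,v)|&\le C\omega\eta\|v\|^2 .
\end{align*}
Indeed, no element or face term changes when a constant is subtracted from
$\phi$. On the one or two elements involved we may therefore write
$D_{\pm\phi}v=v+e_\pm$ with $\|e_\pm\|\le C\omega\eta\|v\|$. Inverse estimates give
$\|e_\pm\|_1\le C\omega\|v\|$ there, and summation gives both bounds. For $\eta=0$
they follow from
\[
a_0(e^{-\phi}v,e^\phi v)=\|\nabla v\|^2-\|v\nabla\phi\|^2,
\]
which also proves $\|\cG_0\|_\phi\le R$. Take $v=D_\phi\cG^\lambda f$ and test the
equation with $D_\phi v$. By coercivity,
\begin{align}\label{CT}
\|D_\phi\cG^\lambda f\|_1\le C\|e^\phi f\|
\end{align}
in two cases: for $\omega\le2$ and a fixed large $\lambda$, and for $\lambda=1$ and
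$\omega\le\omega_0$, where $\omega_0>0$ is a small constant.

(i) Fix the large $\lambda$ and let $Z=\cG^\lambda-\cG_0^\lambda$. The standard
energy error estimate \cite{Riv08} and $H^2$ regularity give $\|Z\|\le C\eta$. By
\eqref{CT}, $\|Z\|_{2\phi}\le C$. The three lines theorem, applied to
$e^{\zeta\phi}Ze^{-\zeta\phi}$, yields $\|Z\|_\phi\le C\eta^{1/2}$. The resolvent
identity
\[
\cG-\cG_0=\bigl(I+(\lambda-1)\cG\bigr)\,Z\,\bigl(I+(\lambda-1)\cG_0\bigr)
\]
shows that the finite number $X=\|\cG-\cG_0\|_\phi$ satisfies
$X\le C(R+X)R\eta^{1/2}$. Since $\eta\le R^{-7}$, we get $X\le CR^{-3/2}$.

(ii) Let $L=2R/\omega_0+4$ and $u=\cG f$. Take a $1$-Lipschitz function $\zeta$ which
is zero within distance one of $\bR^d\setminus Q$ and one beyond distance two. Put
$\hat u=I_\eta(\zeta u)$. The weight $\phi=\min\{\omega_0\,{\rm dist}(\cdot,Q'),2R\}$
equals $2R$ on all elements where $\zeta\not\equiv1$. Hence
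$u-\hat u=e^{-2R}I_\eta((1-\zeta)D_\phi u)$. The map $v\mapsto I_\eta((1-\zeta)v)$ is
bounded in $\|\cdot\|_1$ by the local argument above. So \eqref{CT} gives
$\|u-\hat u\|_1\le Ce^{-2R}\|f\|$. As $\hat u$ vanishes near $\partial Q$, it
satisfies the equation on $Q$ with a residual of this size. Coercivity on $Q$
and the equality $\hat u=u$ on $Q'$ finish the proof.
\end{proof}

Let $\square=(0,1)^d$. For $z\in\bZ^d$ define $K_z$ on $L^2(\square)$ by
$(K_zq)(x)=(\cG q)(x+Rz)$, and define $K_z^0$ in the same way from $\cG_0$. Lemma
\ref{lem-res}(i), with $\phi=(1-1/R)\min\{|x|,R|z|\}$, gives
\begin{align}\label{Kz}
\|K_z\|\le CRe^{-(R-1)|z|},\qquad\|K_z-K_z^0\|\le CR^{-3/2}e^{-(R-1)|z|}.
\end{align}
The operator $K_0^0$ is compact and symmetric, with a positive kernel. Its largest
eigenvalue $\mu_0\in(0,1)$ is thus simple and has a positive normalized
eigenfunction $\psi_0$. By \eqref{Kz} and perturbation theory \cite{Kat76}, $K_0$ has
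a simple real eigenvalue $\mu=\mu_0+o(1)$. Its spectral projection is
$(\psi^*,\cdot)\psi$, where $\psi$ and $\psi^*$ are both $\psi_0+o(1)$. On the kernel
of this projection, $\mu-K_0$ has a uniformly bounded inverse.

The mesh is invariant under coordinate permutations and under
$x\mapsto(1,\dots,1)-x$. By simplicity, so are $\psi$ and $\psi^*$. Therefore
$\tau=(\psi^*,K_z\psi)$ is the same for all $2d$ vectors with $|z|=1$. For these $z$
the kernel of $K_z^0$ is comparable to $R^{-(d-1)/2}e^{-R}$. Since $d\le3$,
\eqref{Kz} implies
\begin{align}\label{tau}
C^{-1}R^{-1}e^{-R}\le\tau\le Ce^{-R}.
\end{align}

\subsection{Embedding of dense systems}\label{sec-5.3}
We fix $C_0=2/\mu_0$.

\begin{proposition}\label{prop-emb}
Assume \eqref{res} and {\rm(DA)}. Then there are $c\in\cC(k,12(s+4))$ and a cellwise
constant $f$ with the following properties.

{\rm(i)} The restriction $c|_{\Ome_i'}$ depends only on the $A_i^{(j)}$, and $f$
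depends only on $\bg$. Given $\mu$ and $\tau$, each cell value is computed in $O(1)$
operations.

{\rm(ii)} If $\|\tilde u-u\|\le\epsilon\|u\|$, then the means of $\tilde u$ over certain
fixed cells in $\Ome_1$, multiplied by a number independent of the data, form a
vector $\tilde\bx$ with
\[
|\tilde\bx-\bx|\le(k^2\epsilon+k^{-s-4})\,|\bx| .
\]
\end{proposition}

\begin{proof}
Let $\cZ$ be the set of $z$ with $\square+Rz\subset Q'$. We call these cells
{\em wells} and denote their indicator functions by $\chi_z$. Take $\delta_z$ and the
extended vector $\bg$ from Lemma \ref{lem-lat}. In the dilated variables, choose the
coefficient and the source
\[
\hat c=1-\sum_{z\in\cZ}\mu_z^{-1}\chi_z,\qquad \mu_z=\mu-\tau\delta_z,\qquad
F=\sum_{z\in\cZ}g_z\chi_z .
\]
Thus $c(x)=k^2\hat c(kx)$ and $f(x)=k^2F(kx)$. By \eqref{tau},
\begin{align}\label{muz}
|\mu_z-\mu|\le Ce^{-R}P^4\le CP^{-6},
\end{align}
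so $|c|\le C_0k^2$. Property (i) holds because $20nR\le k/5$ and $L+R=o(k)$.

Let $\cK$ be the compression of $\cG_Q$ to the wells, and put
$\cM={\rm diag}(\mu_z)-\cK$. For any source $F'\in V^*$, the function $u$ is a
solution if and only if
\begin{align}\label{BS}
u=\cG_Q(F'+q),\qquad\cM q=(\cG_QF')|_{\rm wells},
\end{align}
and then $q=\sum_z\mu_z^{-1}\chi_zu$.

Put $\Psi\by=(y_z\psi)_z$ and $\Psi^\sharp q=((\psi^*,q_z))_z$. We split
$-\cM/\tau$ along the range and the kernel of the bounded projection
$\Psi\Psi^\sharp$. By Lemma \ref{lem-res}(ii), $\cK$ differs from the block matrix
$(K_{z-z'})$ by $O(e^{-2R})$. We now use \eqref{Kz}--\eqref{muz}.
\begin{itemize}
\item The first diagonal block is $H$, up to the boundary error and the terms with
$|z-z'|\ge\sqrt2$. Together these have norm at most $CR^2e^{-(\sqrt2-1)R}$.
\item The off-diagonal blocks have norm at most $CR^2$, since $K_0$ and
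${\rm diag}(\mu_z)$ commute with the projection.
\item The last block has an inverse of norm at most $C\tau$.
\end{itemize}
Lemma \ref{lem-block}, with $\eps=e^{-2R/5}\le P^{-4}$, gives
\begin{align}\label{Minv}
\|\tau\cM^{-1}+\Psi H^{-1}\Psi^\sharp\|\le CP^{-2}.
\end{align}
In particular $\|\cM^{-1}\|\le CRP^{11}$. By \eqref{BS} the problem is uniquely
solvable, and $\|u\|_1\le P^{12}\|F'\|_{V^*}$. Hence $\gamma_a\ge k^{-12(s+4)}$.

Now take $F'=F$ and put $w=F+q$. Then $u=\cG_Qw$ and
$\cM w=\sum_z\mu_zg_z\chi_z$. On the well $z$ we have $u=\mu_z(w-g_z)$. It follows
from \eqref{muz}, \eqref{Minv} and Lemma \ref{lem-lat}(ii) that
\[
\|\tau u|_{\rm wells}+\mu^2(\psi^*,1)\Psi\by\|\le CP^{-2}|\bg|,\qquad
\tau\|u\|\le C\tau\|w\|\le C(|\by|+P^{-2}|\bg|).
\]
Multiply the means of $\tilde u$ over the wells that carry $\bx$ by
$-\tau/(\mu^2(\psi^*,1)(\psi,1))$. Since $|\bg|\le n|\bx|$, the result differs from
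$\bx$ by at most $C(k^{3/2}\epsilon+kP^{-2})|\bx|$. This proves (ii).
\end{proof}

\subsection{Lower bounds for the Galerkin systems}\label{sec-5.4}
We are now ready for the second main theorem.

\begin{theorem}\label{thm-cube}
Let $d\in\{2,3\}$, let $k$ be large and $1\le r\le k^{1/3}$. Take the continuous
problem, or any scheme of Section {\rm\ref{sec-2.1}} satisfying \eqref{res}, with the
decomposition \eqref{split}. Every $(r,S)$-algorithm with accuracy $k^{-4}$ on
$\cC(k,60)$ satisfies
\begin{align}\label{main}
S\ge\frac{k^d}{Cr^5(\log k)^{d+1}} .
\end{align}
Conversely, this accuracy is attained with one round and $S\le Ck^d\log k$.
\end{theorem}

\begin{proof}
Take $s=1$, $n=\lfloor k/(100R)\rfloor$, and $\nu=n^{d-2}$ independent chain systems,
each divided by $8$. By Lemma \ref{lem-chain}(i), with probability $1-o(1)$ they
satisfy (DA) and $|\bx|\le C\sqrt\nu\,r^{3/2}\le Ck$. By Proposition
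\ref{prop-emb}(i), each processor forms its part of $c$ without communication. When
the algorithm succeeds, processor 1 obtains $\bx$ with error at most $C/k$. Theorem
\ref{thm-abs} gives \eqref{main}.

For the converse, the processors exchange the cell values of $c$, rounded to within
$k^{-70}$, and each solves the rounded problem. Since $\gamma_a\ge k^{-60}$, the
relative error is below $k^{-4}$.
\end{proof}

\begin{remark}\rm
Let $kh$ be a negative power of $\log k$ allowed by \eqref{res}. Let
$N_\Gamma\simeq h^{1-d}$ be the number of unknowns along the interface, and suppose
that words have polylogarithmic length.

(a) For $c\ge0$ and conforming elements, the classical alternating method with the
overlap in \eqref{split} contracts uniformly (cf.\ \cite{TW05}). It needs
$O(\log k)$ rounds of $O(N_\Gamma)$ words. On $\cC(k,60)$, every method with messages
of this size needs $r\ge k^{1/6-o(1)}$ rounds. Its iteration count must therefore
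grow like a power of the bound $Ck^{60}$ for $C_a/\gamma_a$.

(b) Consider a nonoverlapping additive or hybrid two-level method as in
\cite{FL13}, run for $r$ GMRES steps, with each subdomain inside $\Ome_1$ or
$\Ome_2$. Let it have $N_0\le N_\Gamma$ coarse functions, which may depend on $c$.
If each is constructed from local data and $O(N_\Gamma)$ exchanged words, in $O(r)$
rounds overall, then the method sends $O((r+N_0)N_\Gamma)$ words. Hence
$r^5(r+N_0)\ge k^{1-o(1)}$. For $d=2$ and $r=k^{o(1)}$, the coarse space must be
almost as large as the whole interface.

(c) We do not claim that the exponents $5$ and $60$ are optimal. The theorems
concern worst-case coefficients and say nothing about nontrapping media. They do
not contradict the estimates of \cite{FL13}, whose structure constants may depend
on $k$.
\end{remark}

The same embedding also restricts the arithmetic cost of any solver.

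\begin{theorem}\label{thm-time}
Let $d=2$. Fix a scheme of Section {\rm\ref{sec-2.1}} with
$h^{-1}=k\lceil\log^8k\rceil$, and let $N=\dim V$ and $\theta\ge1$. Suppose that for
every $s$ the problems in $\cC(k,s)$ with cellwise constant $f$ can be solved to
relative $L^2$ error $k^{-s}$ in $O(N^\theta)$ arithmetic operations. Then for every
$s\ge1$, every real system of order $n$ with condition number at most $n^s$ can be
solved to relative error $n^{-s}$ in $O(n^{2\theta}\log^{18\theta}n)$ operations,
given three real constants that depend only on $n$, $s$ and the scheme.
\end{theorem}

\begin{proof}
Scale the system so that the largest entry of its matrix $A$ has modulus $1/2$.
Then $\|A^{-1}\|\le2n^s$. Choose $k=O(n\log n)$ with $n\le k/(100R)$, and put $A_1=A$
and $A_2=0$. Then (DA) holds and $N=O(n^2\log^{18}n)$. We solve the problem of
Proposition \ref{prop-emb} to accuracy $k^{-12(s+4)}$ and recover $\bx$ from part
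(ii). Forming the data and the cell means costs $O(N)$ operations. The three
constants are $\mu$, $\tau$ and the final multiplier.
\end{proof}

\begin{remark}\rm
Nested dissection \cite{LRT79}, applied to the normal equations, solves these
Galerkin systems in $N^{\omega/2+o(1)}$ exact operations, where $\omega$ is the
exponent of matrix multiplication. By Theorem \ref{thm-time}, this exponent can be
lowered only if polynomially conditioned dense systems can be solved with an
exponent below $\omega$. This is a conditional statement. We do not prove an
unconditional superlinear bound on the arithmetic cost.
\end{remark}

\subsection{Convection-diffusion problems}\label{sec-5.5}
If $|c|\le1$ and $\bb=0$, then \eqref{pde} on the unit cube is SPD. If $c\ge0$ and
$\bb$ is bounded, it obeys the maximum principle. Our last theorem shows that strong
convection together with a reaction term of modulus at most one already leads to
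the bound \eqref{main}.

\begin{theorem}\label{thm-conv}
Let $d\in\{2,3\}$. There is a constant $s_0$ such that, for each large $k$, some
continuous field $\bb$ with $|\bb|\le Ck$ has the following property. Consider the
continuous problem \eqref{pde} with the decomposition \eqref{split}, for all $c$ with
$|c|\le1$ and inf-sup constant at least $k^{-s_0}$. Every $(r,S)$-algorithm with
$1\le r\le k^{1/3}$ and accuracy $k^{-s_0}$ on this class satisfies \eqref{main}.
\end{theorem}

\begin{proof}
We use the instances from the proof of Theorem \ref{thm-cube} with $h=0$, in the
dilated variables. Put $\Theta_z=(\cG_0\psi_0)(\cdot-Rz)$ and
$\Theta=\sum_{z\in\cZ}\Theta_z$. The function $\Theta$ is positive and does not depend
on the matrices. Since $(-\Delta+1)\Theta_z=\mu_0^{-1}\chi_z\Theta_z$, we have
$|\Delta\Theta|\le C\Theta$ on $\bR^d$. Harnack's inequality and interior estimates
give $\Theta\in C^1$ and $|\nabla\Theta|\le C\Theta$. Every point of $Q$ is within $CR$
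of a well, so $k^{-C}\le\Theta\le C$ on $Q$.

The substitution $u=\Theta v$ turns $-\Delta u+\hat cu=F$ into
\[
-\Delta v-2\frac{\nabla\Theta}{\Theta}\cdot\nabla v+\tilde c\,v=\frac F\Theta,\qquad
\tilde c=\sum_z\chi_z\Bigl(\frac{\Theta_z}{\mu_0\Theta}-\frac1{\mu_z}\Bigr).
\]
On the well $z$ we have $\Theta_z\ge1/C$ and $0\le\Theta-\Theta_z\le Ce^{-R}$. With
\eqref{muz} this gives $|\tilde c|\le CP^{-6}\le k^{-2}$. Undoing the dilation, we
obtain $|\bb|\le Ck$ and $|c|\le1$. Each processor can still form its part of $c$ from
its own matrices. Multiplication by $\Theta^{\pm1}$ has norm at most $k^C$ on $L^2$ and
on $H_0^1$. For a large fixed $s_0$, the new inf-sup constant is therefore at least
$k^{-s_0}$, and accuracy $k^{-s_0}$ for $v$ implies accuracy $k^{-4}$ for $u$. The
argument for Theorem \ref{thm-cube} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Abe80} H. Abelson, {\em Lower bounds on information transfer in distributed
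computations}, J. ACM, 27 (1980).
\bibitem{Ada78} J. C. Adams, {\em On the expression of the product of any two
Legendre's coefficients by means of a series of Legendre's coefficients}, Proc. Roy.
Soc. London, 27 (1878).
\bibitem{AS15} Y. Arjevani and O. Shamir, {\em Communication complexity of distributed
convex learning and optimization}, NeurIPS, 2015.
\bibitem{Aug26} Y. Augenstein, {\em Maxwell's equations are universal for sparse linear
algebra}, arXiv:2610.38913.
\bibitem{BDGMS} N. Bootland, V. Dolean, I. G. Graham, C. Ma, and R. Scheichl,
{\em Overlapping Schwarz methods with GenEO coarse spaces for indefinite and
non-self-adjoint problems}, arXiv:2110.13537.
\bibitem{CW92} X.-C. Cai and O. B. Widlund, {\em Domain decomposition algorithms for
indefinite elliptic problems}, SIAM J. Sci. Statist. Comput., 13 (1992).
\bibitem{CDFGL} T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham, and M. Langer,
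{\em Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method},
arXiv:2605.31552.
\bibitem{CdV88} Y. Colin de Verdi\`ere, {\em Sur une hypoth\`ese de transversalit\'e
d'Arnold}, Comment. Math. Helv., 63 (1988).
\bibitem{CT73} J. M. Combes and L. Thomas, {\em Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973).
\bibitem{CT06} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd
ed., Wiley, 2006.
\bibitem{DKS19} Y. Dagan, G. Kur, and O. Shamir, {\em Space lower bounds for linear
prediction in the streaming model}, COLT, 2019.
\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, {\em The matrix-vector
complexity of $Ax=b$}, arXiv:2602.04842.
\bibitem{EZ18} B. Engquist and H. Zhao, {\em Approximate separability of the Green's
function of the Helmholtz equation in the high frequency limit}, Comm. Pure Appl.
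Math., 71 (2018).
\bibitem{EG12} O. G. Ernst and M. J. Gander, {\em Why it is difficult to solve Helmholtz
problems with classical iterative methods}, in Numerical Analysis of Multiscale
Problems, Springer, 2012.
\bibitem{FL13} X. Feng and C. Lorton, {\em On Schwarz methods for nonsymmetric and
indefinite problems}, arXiv:1308.3211.
\bibitem{HS84} B. Helffer and J. Sj\"ostrand, {\em Multiple wells in the semi-classical
limit I}, Comm. Partial Differential Equations, 9 (1984).
\bibitem{Kat76} T. Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed.,
Springer, 1976.
\bibitem{KZ17} R. Kyng and P. Zhang, {\em Hardness results for structured linear
systems}, FOCS, 2017.
\bibitem{LRT79} R. J. Lipton, D. J. Rose, and R. E. Tarjan, {\em Generalized nested
dissection}, SIAM J. Numer. Anal., 16 (1979).
\bibitem{LT93} Z.-Q. Luo and J. N. Tsitsiklis, {\em On the communication complexity of
distributed algebraic computation}, J. ACM, 40 (1993).
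\bibitem{Mec19} E. S. Meckes, {\em The Random Matrix Theory of the Classical Compact
Groups}, Cambridge University Press, 2019.
\bibitem{NW93} N. Nisan and A. Wigderson, {\em Rounds in communication complexity
revisited}, SIAM J. Comput., 22 (1993).
\bibitem{RZBB94} M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani,
{\em Experimental realization of any discrete unitary operator}, Phys. Rev. Lett., 73
(1994).
\bibitem{Riv08} B. Rivi\`ere, {\em Discontinuous Galerkin Methods for Solving Elliptic
and Parabolic Equations}, SIAM, 2008.
\bibitem{TW05} A. Toselli and O. Widlund, {\em Domain Decomposition Methods: Algorithms
and Theory}, Springer, 2005.
\bibitem{VWW20} S. S. Vempala, R. Wang, and D. P. Woodruff, {\em The communication
complexity of optimization}, SODA, 2020.
\end{thebibliography}
\end{document}
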